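# Exact Distributionally Robust Nash Equilibrium Seeking without Amicability, with Optimal Convergence Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-shot games in which each agent maximizes a worst-case expected utility over a Wasserstein ball built from individual or partially observed samples. Mandal and Martínez guarantee convergence to a neighborhood of the distributionally robust Nash equilibria (DRoNE) when the game has amicable supergradients. We show that amicability forces each agent's preferences to be independent of the other agents. We then remove both this assumption and the neighborhood, with a distributed algorithm that converges to the DRoNE set of every concave game with bounded supergradients. Its rate depends on two integers: the dimension $k$ of the strategies that must be frozen for the remaining agents to form a cascade of monotone games, and the length $r$ of that cascade. For $k=0$, which covers all amicable games, the Nash gap decays geometrically. For Lipschitz utilities, accuracy $\eta$ takes $O(\log^2(1/\eta))$ rounds if $k=1$ and $\tilde O(\eta^{-(r+1)(k-1)})$ rounds if $k\ge2$. We prove that this exponent is optimal for all $k\ge2$ and $r\ge1$, even among centralized randomized algorithms.

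## 1 Introduction

Agents that hedge against an unknown distribution play a game with non-smooth utilities. Hedging can also destroy monotonicity, on which most Nash-seeking algorithms rely. This raises two questions: which robust games can a network of agents solve to any accuracy, and how fast?

Our starting point is the main theorem of Mandal and Martínez [1, Section 5] and its distributed versions [1, Sections 6–7]. For games with amicable supergradients, they bound the distance $\omega$ to the DRoNE set along their ISBRAG dynamics by
$$\omega(s(t))\le\max\big\{\beta(\omega(s(0)),t),\ \gamma(K\rho(\bar\alpha,\bar\mu))\big\}.\tag{1}$$
Here $\beta\in\mathcal{KL}$, and the second term is a positive offset that depends on the tuning parameters.

**Literature review.** Wasserstein robust optimization is developed in [2]. Rates for robust games are given in [3] for a strongly monotone penalized model and in [4] for a monotone variational inequality. Monotonicity also underlies recent results on Frank–Wolfe dynamics [5] and distributed Nash seeking [6]. In fixed dimension, cutting planes solve monotone problems at a geometric rate [7].

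Without monotonicity, equilibria can be approximated by simplicial methods [8], and the problem is PPAD-complete [9]. Finding an $\eta$-fixed point of a Lipschitz map in dimension $d\ge2$ takes $\Theta(\eta^{-(d-1)})$ queries [10, 11, 12]. Applied directly to a smooth game, this puts the total strategy dimension in the exponent. For finite games, graphical structure is exploited in [13], and rank-one bimatrix games are solved by bisection in [14]. We know of no matching bounds for non-smooth, non-monotone concave games in which the exponent is determined by the coupling structure.

**Contributions.** We prove the following.

1. Amicable games are decoupled (Proposition 6).
2. A new algorithm satisfies (1) with no offset and without amicability, over any strongly connected digraph (Theorems 13 and 15, Corollary 16).
3. For Lipschitz games with a layering of width $k$ and depth $r$, it reaches accuracy $\eta$ in polylogarithmically many rounds if $k\le1$, and in $\tilde O(\eta^{-(r+1)(k-1)})$ rounds otherwise. For fixed $k$ and $r$, the dependence on the total dimension is polynomial.
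4. The exponent $(r+1)(k-1)$ is optimal for all $k\ge2$ and $r\ge1$ (Theorem 18).

The matching bounds in items 3 and 4 are the main novelty. For two agents with strategy dimensions $2$ and $100$, the optimal exponent is $2$, whereas the generic fixed-point exponent is $101$.

Several ingredients are classical: accuracy certificates [7], which essentially settle the monotone case, interpolation of responses [15], the normal map [16], and bisection by topological degree [10, 11, 17]. The lower bound combines the theorem of Chen and Teng [12] with imitation [18] and a folding of the grid in the spirit of [19].

Sections 2 and 3 give the tools and the model, and Section 4 introduces layerings. Sections 5–7 treat the centralized, distributed and shared-sample cases. Section 8 proves the lower bound, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, and $\Pi_X$ is the projection onto a closed convex set $X$. The notation $\tilde O$ hides powers of $\log(1/\eta)$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual comparison functions. *Weights* are non-negative numbers that sum to one.

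### 2.2 Convex analysis

A vector $\zeta$ is a supergradient of a concave $f:Y\to\mathbb R$ at $x$ if $f(y)\le f(x)+\langle\zeta,y-x\rangle$ for all $y\in Y$. The next lemma is a form of the certificates of [7]. It and Lemma 2 are proved in the Appendix.

**Lemma 1 (Certificates from cutting planes).** Let $Y\subset\mathbb R^m$ be compact and convex, with non-empty interior and diameter at most $D$. Let $g:Y\to\mathbb R^m$ satisfy $\|g\|\le B$, and let $h=2^{-q}$ for an integer $q\ge1$. A deterministic procedure with at most $2mq$ evaluations of $g$ finds points $y^j\in Y$ and weights $\lambda_j$ such that
$$\sum_j\lambda_j\langle g(y^j),y-y^j\rangle\le2hBD\qquad\forall y\in Y.$$

### 2.3 Grids and discrete fixed points

The Kuhn triangulation of a cubic grid of spacing $\delta$ in $\mathbb R^p$ consists of the simplices with vertices $z,\ z+\delta e_{\pi(1)},\ z+\delta e_{\pi(1)}+\delta e_{\pi(2)},\dots$, where $z$ is a grid point and $\pi$ is a permutation. The *interpolant* of a map on the grid is its continuous extension that is affine on each simplex.

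On a simplex, each partial derivative of the interpolant is a difference of two vertex values divided by $\delta$. On a face of a grid box, the interpolant depends only on the values on that face. For $p=0$ the grid is a single point.

**Lemma 2 (Zero finding by bisection).** Divide $[-3D,3D]^k$ into $N^k$ equal cells, where $k\ge1$ and $N$ is a power of two. Let $\Phi$ map the grid points to $\mathbb R^k$, with $\|\Phi(x)+x\|\le2D$. One can find vertices $x^j$ of a single cell and weights $\lambda_j$ with $\sum_j\lambda_j\Phi(x^j)=0$. This takes at most $2+\log_2N$ evaluations if $k=1$, and at most $4k(2N)^{k-1}$ if $k\ge2$.

A map $f:\{0,\dots,N\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ is *bounded* if $z+f(z)$ always lies in the grid. It is *direction preserving* if $\|f(z)-f(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$. A map with both properties has a zero.

**Theorem 3 (Chen and Teng [12]).** For each $k\ge2$ there is $a_k>0$ such that the following holds for all large $N$. A randomized algorithm that finds a zero of every bounded, direction-preserving map with probability at least $2/3$ needs at least $a_kN^{k-1}$ evaluations in the worst case.

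## 3 Problem Formulation

Agent $i\in\mathcal A=\{1,\dots,n\}$ chooses $s_i\in S_i\subset\mathbb R^{n_i}$ and receives $U_i(s;\xi)$, where $s\in S=\prod_iS_i$ and $\xi$ lies in a compact set $\Xi$.

**Assumption 1 (Standing assumption).** Each $S_i$ is non-empty, compact and convex. Each $U_i$ is continuous on $S\times\Xi$ and concave in $s_i$.

The robust utility of agent $i$ is
$$u_i(s)=\inf_{\mathbb Q\in\mathcal Q_i}\mathbb E_{\xi\sim\mathbb Q}\,U_i(s;\xi),\tag{2}$$
where $\mathcal Q_i$ is a non-empty Wasserstein ball of distributions on $\Xi$. As in [1], its center is the empirical distribution either of the agent's own samples or of the stacked partial observations of shared samples.

The function $u_i$ is concave in $s_i$ and inherits the uniform continuity of $U_i$. Hence the set NE of Nash equilibria of the robust game, the DRoNE set, is non-empty and compact. Define
$$\mathcal E_i(s)=\max_{y\in S_i}u_i(y,s_{-i})-u_i(s),\qquad \mathcal E=\max_i\mathcal E_i,\qquad\omega(s)=\operatorname{dist}(s,\mathrm{NE}).$$
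A profile is an *$\eta$-DRoNE* if its Nash gap $\mathcal E(s)$ is at most $\eta$.

**Assumption 2 (Bounded supergradients).** Given $\mathcal Q_i$ and $s\in S$, agent $i$ computes by a fixed rule a supergradient $v_i(s)$ of $u_i(\cdot,s_{-i})$ at $s_i$. The stacked vector satisfies $\|v(s)\|\le B$ for some $B\ge1$.

Assumptions 1 and 2 hold throughout, and both follow from the hypotheses of [1]. We discard agents with only one strategy, pass to affine hulls, and translate. Thus each $S_i$ has non-empty interior and contains $0$. Let $d=\sum_in_i$, and let $D$ be the diameter of $S$.

**Communication protocol.** The strategy sets are public, as in the initialization of [1, Algorithm 1], and the utilities are private. In one *round*, each agent evaluates at most one supergradient and then sends a message to its out-neighbors.

**Assumption 3 (Connectivity).** The communication digraph is strongly connected. The agents know a bound $\Delta\ge1$ on its diameter, for instance $\Delta=n$.

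**Problem.** Find a distributed algorithm with $\omega(s(t))\to0$, and determine how many rounds are needed to reach an $\eta$-DRoNE.

## 4 On the Coupling Structure of the Games

Given an ordered partition $(\mathcal A_0,\dots,\mathcal A_r)$ of $\mathcal A$, write $s^{(l)}$, $v^{(l)}$ and $S^{(l)}$ for the blocks that belong to $\mathcal A_l$. Write $s^{(<l)}=(s^{(0)},\dots,s^{(l-1)})$, and define $S^{(<l)}$ likewise. Only $\mathcal A_0$ may be empty.

**Definition 4 (Layering).** The partition is a *layering* with constant $c\ge0$ if, for $l=1,\dots,r$ and all $s,\bar s\in S$,
$$\big\langle v^{(l)}(s)-v^{(l)}(\bar s),\ s^{(l)}-\bar s^{(l)}\big\rangle\le c\,\|s^{(<l)}-\bar s^{(<l)}\|.\tag{3}$$
Its *head* is $\mathcal A_0$, its *width* is $k=\sum_{i\in\mathcal A_0}n_i$, and its *depth* is $r$.

Nothing is required of the head. Thus every game has the trivial layering $\mathcal A_0=\mathcal A$, with $(k,r)=(d,0)$. The case $(k,r)=(0,1)$ is monotonicity.

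We next recall the hypothesis of [1], omitting a supergradient that cancels from its defining inequality.

**Definition 5 (Amicable supergradients [1]).** The game is *amicable* if, for each $i$ and $s\in S$, there are $c_i\in\mathbb R$ and a neighborhood of $s$ in $S$ with the following property. For each $\bar s$ in it, some supergradient $\zeta$ of $u_i(\cdot,\bar s_{-i})$ at $s_i$ and some supergradient $\zeta'$ of $u_i(\cdot,s_{-i})$ at $\bar s_i$ satisfy
$$\langle\zeta-\zeta',\bar s_i-s_i\rangle\le c_i\|\bar s_i-s_i\|^2.$$

**Proposition 6 (Amicable games are decoupled).** In an amicable game, $u_i(s)=f_i(s_i)+g_i(s_{-i})$ with $f_i$ concave. In particular, the game has a layering with $k=0$, $r=1$ and $c=0$.

*Proof.* Fix $i$ and $x,y\in S_i$, and put $w=y-x$. For $z\in S_{-i}$ let
$$\psi(z)=\sup_{0<\theta\le1}\frac{u_i(x+\theta w,z)-u_i(x,z)}{\theta}.$$
By concavity, this is the directional derivative along $w$. It is finite by Assumption 2, and lower semicontinuous as a supremum of continuous functions.

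Apply Definition 5 to $s=(x,z)$ and $\bar s=(x+\theta w,\bar z)$, with $\bar z$ near $z$ and $\theta$ small. Together with the supergradient inequalities, it gives
$$\psi(\bar z)\le\langle\zeta,w\rangle\le\langle\zeta',w\rangle+c_i\theta\|w\|^2\le\psi(z)+c_i\theta\|w\|^2.$$
Letting $\theta\downarrow0$ shows that every $z$ is a local maximum of $\psi$. Hence $\psi$ is also upper semicontinuous. Its range is countable, because each value is the maximum of $\psi$ over a member of a countable base. A continuous function with countable range on the connected set $S_{-i}$ is constant.

Since $x$ and $y$ were arbitrary, $u_i(\cdot,z)-u_i(\cdot,0)$ has zero right derivative along every segment in $S_i$, so it is constant. This gives the decomposition with $f_i=u_i(\cdot,0)$. Each $v_i(s)$ is then a supergradient of $f_i$ at $s_i$, which yields (3) with $c=0$. ∎

The *influence graph* has an arc $j\to i$, for $j\ne i$, when $U_i$ depends on $s_j$. It need not be related to the communication graph.

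**Proposition 7 (Layerings from the influence graph).** Let every $U_i(\cdot;\xi)$ be $L$-Lipschitz. Suppose that deleting a set $\mathcal A_0$ leaves an acyclic influence graph whose longest path has $r$ vertices. Then, for all samples and radii, the robust game has a layering with head $\mathcal A_0$, depth $r$ and constant $2nL$.

*Proof.* Put $i\notin\mathcal A_0$ in $\mathcal A_l$ if the longest remaining path ending at $i$ has $l$ vertices. Then $u_i$ is an $L$-Lipschitz function of $s_i$ and $z=s^{(<l)}$ alone. With $\bar z=\bar s^{(<l)}$, two supergradient inequalities give
$$\langle v_i(s)-v_i(\bar s),s_i-\bar s_i\rangle\le u_i(s_i,z)-u_i(\bar s_i,z)+u_i(\bar s_i,\bar z)-u_i(s_i,\bar z)\le2L\|z-\bar z\|.$$
Now sum over $i\in\mathcal A_l$. ∎

**Remark 8 (On the effect of robustness).** Unlike the structure in Proposition 7, monotonicity need not survive (2). Take $S_1=S_2=\Xi=[-1,1]$, $U_1=-s_1^2/2+\xi(s_1-s_2)$ and $U_2=-s_2^2/2$. This game is strongly monotone for each $\xi$.

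One sample at $0$ and a radius $\epsilon\in(0,1]$ give $u_1=-s_1^2/2-\epsilon|s_1-s_2|$. At $s=(a,2a)=-\bar s$, with $a>0$ small, we get $\langle v(s)-v(\bar s),s-\bar s\rangle=4a\epsilon-20a^2>0$. The robust game is therefore neither monotone nor amicable. It still has a layering with $(k,r)=(0,2)$.

## 5 A Centralized Layered Interpolation and Bisection Search

Fix a layering. In this section time is counted in *steps*. In one step, each agent evaluates at most one supergradient, and the results are available to all.

The algorithm runs in stages indexed by integers $q\ge1$, and we write $h=2^{-q}$. Each stage replaces the layers by Lipschitz response maps and then searches over the head alone. We begin by bounding the Nash gap through supergradients.

**Lemma 9 (Dyadic bound on the gap).** For $s\in S$ and $y\in S_i$, put
$$y_p=s_i+2^{-p}(y-s_i),\qquad G_{i,p}(s,y)=\langle v_i(y_p,s_{-i}),y_p-s_i\rangle.$$
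Then $G_{i,p}(s,y)\le\mathcal E_i(s)$, and
$$u_i(y,s_{-i})-u_i(s)\le hBD+\sum_{p=1}^qG_{i,p}(s,y).$$

*Proof.* The supergradient inequality at $y_p$, evaluated at $s_i$, gives the first claim. Evaluated at $y_{p-1}$, it gives $u_i(y_{p-1},s_{-i})-u_i(y_p,s_{-i})\le G_{i,p}(s,y)$, because $y_{p-1}-y_p=y_p-s_i$. Sum over $p$ and use $u_i(y_q,s_{-i})-u_i(s)\le hBD$. ∎

For $l\ge1$, take the grid of spacing $\delta=hD/\sqrt d$ in the ambient space of $S^{(<l)}$. At a grid point $z$, apply Lemma 1 on $Y=S^{(l)}$ to
$$g_z(y)=v^{(l)}\big(\Pi_{S^{(<l)}}(z),\,y,\,0\big),$$
where the later layers are set to $0$. Let $R_l(z)=\sum_j\lambda_jy^j$, and extend $R_l$ by interpolation. Its values lie in $S^{(l)}$ and are computed only when needed.

With $X=S^{(0)}$, define $\Psi:\mathbb R^k\to S$ by $\Psi(x)=s$, where
$$s^{(0)}=\Pi_X(x),\qquad s^{(l)}=R_l(s^{(<l)}),\quad l=1,\dots,r.$$
If $k=0$, then $\Psi$ is a single profile.

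**Lemma 10 (Responses of the layers).** The map $\Psi$ is Lipschitz with constant $\Lambda=(2d/h)^r$, and one evaluation takes at most $2d^2q$ steps. For every $x$ and every $i\notin\mathcal A_0$,
$$\mathcal E_i(\Psi(x))\le(3B+c)Dqh.$$

*Proof.* Each partial derivative of $R_l$ has norm at most $D/\delta$. Hence $R_l$ is Lipschitz with constant $\sqrt d\,D/\delta=d/h$. Adding a layer multiplies the Lipschitz constant of the partial profile by at most $1+d/h\le2d/h$.

Evaluating $R_l$ takes at most $d$ runs of Lemma 1, one for each vertex of a simplex. Each run takes at most $2q\dim S^{(l)}$ steps. Summing over $l$ gives the step count.

Let $s=\Psi(x)$, and let $\bar s\in S$ satisfy $\bar s^{(<l)}=s^{(<l)}$. Let $z$ be a vertex of a simplex containing $s^{(<l)}$. Then $z$, and hence its projection, is within $hD$ of $s^{(<l)}$. By (3), the points $y^j$ produced at $z$ satisfy
$$\langle v^{(l)}(\bar s),\bar s^{(l)}-y^j\rangle\le\langle g_z(y^j),\bar s^{(l)}-y^j\rangle+chD.$$
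Average first with the weights of Lemma 1, and then over $z$ with the barycentric coordinates of $s^{(<l)}$. This gives
$$\langle v^{(l)}(\bar s),\bar s^{(l)}-s^{(l)}\rangle\le(2B+c)hD.$$
For $i\in\mathcal A_l$ and $\bar s=(y_p,s_{-i})$, the left side equals $G_{i,p}(s,y)$. Lemma 9 finishes the proof. ∎

For $k\ge1$, we treat the head through the map
$$\Phi(x)=\mu(x)\,v^{(0)}(\Psi(x))-\big[x-\Pi_X(x)\big],\qquad\mu(x)=\frac{D}{\max\{1,\|v^{(0)}(\Psi(x))\|\}}.$$
It satisfies $\|\Phi(x)+x\|\le2D$, and $\mu(x)\ge D/B$. Let $N_q$ be the least power of two with
$$N_q\ge6\sqrt k\,\Lambda/h=6\sqrt k\,(2d)^r\,2^{(r+1)q}.\tag{4}$$
Apply Lemma 2 with $N=N_q$, and define the *candidate* $\hat s=\Psi(x^1)$. For $k=0$, the candidate is the single profile $\Psi$.

Let $\varpi$ be a non-decreasing common modulus of continuity of the $u_i$ with $i\in\mathcal A_0$. Take $\varpi=0$ if the head is empty. Set
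$$\eta_q=(4B+c)Dq2^{-q}+2\varpi(D2^{-q}).$$
This sequence is non-increasing and tends to zero.

**Lemma 11 (Accuracy of the candidate).** The candidate of stage $q$ satisfies $\mathcal E(\hat s)\le\eta_q$.

*Proof.* By Lemma 10, it remains to consider $i\in\mathcal A_0$. Put $s^j=\Psi(x^j)$ and $\nu^j=x^j-\Pi_X(x^j)$.

By (4), a cell has diameter at most $hD/\Lambda\le hD$. Hence $\|s^j-\hat s\|\le hD$. Moreover, $\sum_j\lambda_jx^j=\sum_j\lambda_j[\Phi(x^j)+x^j]$ has norm at most $2D$. Since $0\in X$, it follows that $\|\nu^j\|\le\|x^j\|\le3D$.

Fix $y\in S_i$. As $X$ is a product, $\nu_i^j$ is normal to $S_i$ at $s_i^j$. Therefore
$$\langle\nu_i^j,y-\hat s_i\rangle\le\langle\nu_i^j,s_i^j-\hat s_i\rangle\le3hD^2.$$
The conclusion of Lemma 2 gives $\sum_j\lambda_j\mu(x^j)v_i(s^j)=\sum_j\lambda_j\nu_i^j$. Let $\lambda'_j$ be weights proportional to $\lambda_j\mu(x^j)$. Since $\mu\ge D/B$, we get $\sum_j\lambda'_j\langle v_i(s^j),y-\hat s_i\rangle\le3hBD$, and so
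$$\sum_j\lambda_j'\langle v_i(s^j),y-s_i^j\rangle\le4hBD.$$
For each $j$, continuity and the supergradient inequality give
$$u_i(y,\hat s_{-i})-u_i(\hat s)\le u_i(y,s^j_{-i})-u_i(s^j)+2\varpi(hD)\le\langle v_i(s^j),y-s_i^j\rangle+2\varpi(hD).$$
Averaging with the weights $\lambda'_j$ proves the claim. ∎

To obtain stability as well as convergence, the agents leave their current profile only when one of them can certify a gain.

**Definition 12 (LIBS).** The *Layered Interpolation and Bisection Search* starts from any $s(0)\in S$. It runs the stages $q=1,2,4,8,\dots$ if $k\le1$, and $q=1,2,3,\dots$ if $k\ge2$. During stage $q$, the agents keep playing the current profile $s$ and do the following.

1. They compute the candidate $\hat s$.
2. Each agent $i$ applies Lemma 1 to $v_i(\cdot,s_{-i})$ on $S_i$ and sets $\bar y_i=\sum_j\lambda_jy^j$. It *objects* if $G_{i,p}(s,\bar y_i)>hD$ for some $p\in\{1,\dots,q\}$.
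3. If some agent objects, all agents switch to $\hat s$. Otherwise they keep $s$.

All ties are broken by fixed rules. The profile played after $t$ steps is denoted by $s(t)$.

**Theorem 13 (Convergence of LIBS).** Under Assumptions 1 and 2, run LIBS with any layering, possibly the trivial one.

(i) There is $\beta\in\mathcal{KL}$ such that $\omega(s(t))\le\beta(\omega(s(0)),t)$ for all $s(0)\in S$ and $t\ge0$.

(ii) Suppose that $u_i$ is $L$-Lipschitz for each $i\in\mathcal A_0$, with $L=0$ if $k=0$. Put $M=(4B+c+2L)D$ and $\kappa=(r+1)(k-1)$. Let $0<\eta\le M/2$ and $\vartheta=\log_2(M/\eta)$. Then $s(t)$ is an $\eta$-DRoNE for all $t\ge T(\eta)$, where
$$T(\eta)=\begin{cases}112\,d^2\,\vartheta,&k=0,\\ C\,d^2\,\vartheta\,(\vartheta+\log_2d),&k=1,\\ C\,d^{\,2+r(k-1)}\,\vartheta^{\kappa+1}\,(M/\eta)^{\kappa},&k\ge2,\end{cases}$$
and $C$ depends only on $k$ and $r$.

*Proof. Accuracy.* We show that the profile played after stage $q$ has gap at most $\eta_q$. If some agent objects, this is Lemma 11. Otherwise, Lemma 1 and concavity give, for every $y\in S_i$,
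$$u_i(y,s_{-i})\le\sum_j\lambda_ju_i(y^j,s_{-i})+2hBD\le u_i(\bar y_i,s_{-i})+2hBD.$$
Lemma 9 then yields $\mathcal E_i(s)\le3hBD+qhD\le\eta_q$.

*Duration.* Let $J_q$ be the evaluation bound of Lemma 2 for $N=N_q$, and let $J_q=1$ if $k=0$. One evaluation of $\Phi$ or $\Psi$ takes at most $3d^2q$ steps. The test and the announcement of objections take at most $3dq+1\le4dq$ steps.

Thus stage $q$ lasts at most $7d^2qJ_q$ steps. This bound at least doubles from one stage to the next. Hence stage $q$ ends by step $14d^2qJ_q$, whatever the initial profile.

*Part (i).* The functions $\mathcal E$ and $\omega$ are continuous on the compact set $S$ and have the same zeros. Hence each tends to zero uniformly when the other does. The accuracy and duration bounds therefore give $\omega(s(t))\le b(t)$, for a continuous decreasing function $b\to0$ that does not depend on $s(0)$.

If the first objection occurs in stage $q_0$, then $D2^{-q_0}<\mathcal E(s(0))$ by Lemma 9. All later gaps are at most $\eta_{q_0}$. Thus a DRoNE is never left, and $\sup_t\omega(s(t))\to0$ as $\omega(s(0))\to0$. Since $\omega$ is bounded, there is $a\in\mathcal K$ with $\omega(s(t))\le a(\omega(s(0)))$. Take $\beta(\rho,t)=\sqrt{a(\rho)b(t)}$.

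*Part (ii).* With $\varpi(\rho)=L\rho$, we have $\eta_q\le Mq2^{-q}$. Let $q^*=\lceil\log_2(4\vartheta M/\eta)\rceil$. Then
$$q^*\le\vartheta+\log_2\vartheta+3\le4\vartheta,\qquad 4\vartheta M/\eta\le2^{q^*}\le8\vartheta M/\eta,$$
and so $\eta_{q^*}\le\eta$. If $k\ge2$, stage $q^*$ is run. If $k\le1$, some stage $q\in[q^*,8\vartheta]$ is run. Substituting this stage and $N_q\le12\sqrt k(2d)^r2^{(r+1)q}$ into $14d^2qJ_q$ gives $T(\eta)$. ∎

**Remark 14 (On the comparison with ISBRAG).** Part (i) is the bound (1) without the offset and without amicability. For amicable games, Proposition 6 and part (ii) give
$$\mathcal E(s(t))\le4BD\cdot2^{-t/(112d^2)}.$$
For $t<112d^2$ this follows from $\mathcal E\le BD$.

LIBS needs a layering as input, but not the constants $B$, $c$ or $L$. Unlike ISBRAG, it is a coordinated search with memory, and it evaluates supergradients at feasible profiles that are not played. Our bounds count evaluations and messages. They do not count local arithmetic, such as the centroid computations in Lemma 1.

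## 6 Distributed DRoNE Seeking

Suppose first that samples are individual, so that agent $i$ knows $\mathcal Q_i$. In *d-LIBS*, every agent runs its own copy of LIBS.

The first $\Delta$ rounds are used to relay $s(0)$. Each step of LIBS then takes $\Delta$ rounds. In the first of these, each agent produces the supergradient or objection bit that the step requires. In all of them, the agents forward the items of that step which they hold. Evaluations made for the objection test stay local, and the test is allotted $3dq$ steps.

**Theorem 15 (Convergence of d-LIBS).** Under Assumptions 1–3, both parts of Theorem 13 hold for d-LIBS, with time counted in rounds and $T(\eta)$ replaced by $\Delta(T(\eta)+2)$. Each link carries at most $d$ real numbers per round, together with labels of their origins.

*Proof.* Every item reaches every agent within $\Delta$ rounds. Suppose that all agents hold the same shared record at the start of a step. Since LIBS is deterministic, they agree on what the step requires, including the profile to be queried. They therefore hold the same record at its end.

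By induction, the profile played after $t\ge\Delta$ rounds is that of LIBS after $\lfloor t/\Delta\rfloor-1$ steps. This gives (ii), and (i) follows by rescaling the function $b$. In each step, agent $i$ originates at most $n_i$ numbers. ∎

The proof applies unchanged to time-varying digraphs in which a relayed message always reaches all agents within $\Delta$ rounds.

## 7 When Samples are Shared

Now each agent sees only its own part of each of $N_{\mathrm s}$ shared samples. The center of the Wasserstein balls does not depend on $s$, so it needs to be assembled only once.

**Corollary 16 (Convergence with shared samples).** Let the agents relay their observations before starting d-LIBS. Then Theorem 15 holds after a delay of $N_{\mathrm s}\Delta$ rounds, during which a link carries at most one stacked observation per round.

*Proof.* Relaying the parts of one sample takes $\Delta$ rounds, and the agents play $s(0)$ meanwhile. Afterwards each agent $i$ knows $\mathcal Q_i$, so Theorem 15 applies. ∎

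This relay discloses the observations. It can be replaced by a distributed routine that returns a worst-case distribution at each queried profile, which is the role of the inner loop in [1, Algorithm 1]. Indeed, suppose that $\sum_j\lambda_j\delta_{\xi_j}\in\mathcal Q_i$ attains (2) at $s$, and let $\zeta_j$ be a supergradient of $U_i(\cdot,s_{-i};\xi_j)$ at $s_i$. Then
$$u_i(y,s_{-i})\le\sum_j\lambda_jU_i(y,s_{-i};\xi_j)\le u_i(s)+\Big\langle\sum_j\lambda_j\zeta_j,\ y-s_i\Big\rangle,$$
so $\sum_j\lambda_j\zeta_j$ is a supergradient of the robust utility. In that case $T(\eta)$ counts outer steps.

## 8 On the Optimality of the Rate

In (4), each layer refines the search grid by another factor of order $1/h$. We now show that this cost is unavoidable. The idea is that each layer can magnify the previous one by a factor $m$ of order $1/\eta$, while all utilities keep a bounded Lipschitz constant.

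Fix integers $m\ge2$ and $r\ge1$, and define
$$\chi(a)=\min\{1,\max\{0,3a-1\}\},\qquad\tau(a)=\operatorname{dist}(m\chi(a),2\mathbb Z).$$
The map $\tau$ takes values in $[0,1]$ and is $3m$-Lipschitz. Call $y=(y_0,\dots,y_r)\in[0,1]^{r+1}$ *consistent* if $|y_{l+1}-\tau(y_l)|\le1/6$ for all $l<r$.

We decode a position from $y$ by backward recursion. Let $P_r(y)=\chi(y_r)$. For $l<r$, let $j_l=\min\{\lfloor m\chi(y_l)\rfloor,m-1\}$ and
$$P_l(y)=\frac1m\begin{cases}j_l+P_{l+1}(y),&j_l\text{ even},\\ j_l+1-P_{l+1}(y),&j_l\text{ odd}.\end{cases}$$
All these values lie in $[0,1]$.

**Lemma 17 (Stability of the decoder).** Let $y$ and $y'$ be consistent.

(a) $P_l(y)=0$ if $y_l\le1/3$, and $P_l(y)=1$ if $y_l\ge2/3$.

(b) If $\|y-y'\|_\infty\le1/(18m)$, then $|P_0(y)-P_0(y')|\le3m^{-r}\|y-y'\|_\infty$.

*Proof.* Claim (a) holds for $l=r$. Assume it for $l+1$. We show that, for any integer $p$,
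$$|m\chi(y_l)-p|\le1/6\quad\Longrightarrow\quad P_l(y)=p/m.\tag{5}$$
If $p$ is even, then $\tau(y_l)\le1/6$, so $y_{l+1}\le1/3$ and $P_{l+1}(y)=0$. If $p$ is odd, then $\tau(y_l)\ge5/6$, so $y_{l+1}\ge2/3$ and $P_{l+1}(y)=1$. In either case $j_l\in\{p-1,p\}$, and both values give $P_l(y)=p/m$. Taking $p=0$ and $p=m$ in (5) proves (a) for $l$.

For (b), note that $|m\chi(y_l)-m\chi(y'_l)|\le1/6$. If $j_l\ne j'_l$, an integer lies between these two numbers, and (5) gives $P_l(y)=P_l(y')$. If $j_l=j'_l$, then
$$|P_l(y)-P_l(y')|=|P_{l+1}(y)-P_{l+1}(y')|/m.$$
Iterate over $l$, and use that $P_r$ is $3$-Lipschitz. ∎

In the next result, a *query* returns $u_i(s)$ and $v_i(s)$ for all agents at a chosen profile $s$.

**Theorem 18 (Matching lower bound).** Let $k\ge2$ and $r\ge1$. There are positive constants $a,\eta_0,B,c,L$, depending only on $k$ and $r$, such that for every $\eta\in(0,\eta_0]$ there is a family of games with the following properties.

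1. The games have $r+1$ agents, whose strategy sets are fixed unit cubes of total dimension $(r+2)k$. They satisfy Assumptions 1 and 2, have $L$-Lipschitz utilities, and share a layering of width $k$, depth $r$ and constant $c$.
2. A randomized algorithm that returns an $\eta$-DRoNE of each game with probability at least $2/3$ needs at least $a\,\eta^{-(r+1)(k-1)}$ queries in the worst case.

*Proof.* Let $m=\lfloor1/(48k\eta)\rfloor$ and $N=m^{r+1}$. We build one game for each bounded, direction-preserving map $f$ on $\{0,\dots,N\}^k$. Its interpolant $\hat f$ has three properties.

- We have $\|\hat f\|_1\le1$ and $\|\hat f(z)-\hat f(z')\|_1\le2k\|z-z'\|_\infty$.
- By boundedness, $\hat f_j(z)\ge0$ if $z_j=0$, and $\hat f_j(z)\le0$ if $z_j=N$.
- If $f$ vanishes at no vertex of a simplex containing $z$, then $\|\hat f(z)\|_1=1$. Indeed, opposite unit vectors cannot occur on one simplex.

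*The game.* For $y=(y_0,\dots,y_r)$ with $y_l\in[0,1]^k$, apply $\tau$ and $P_0$ separately in each of the $k$ coordinates. Define
$$\rho(y)=\max\Big\{0,\ 1-6\max_{l<r}\|y_{l+1}-\tau(y_l)\|_\infty\Big\},\qquad g(y)=\frac{\rho(y)}m\,\hat f\big(NP_0(y)\big).$$
Number the agents $0,\dots,r$. Agent $0$ chooses $x\in[0,1]^k$, agent $1$ chooses $(y_0,y_1)$, and agent $l\ge2$ chooses $y_l$. The utilities are
$$\begin{aligned}U_0&=\langle g(y),x\rangle,\\ U_1&=-\|y_0-x\|_\infty-\tfrac1m\|y_1-\tau(x)\|_\infty,\\ U_l&=-\tfrac1m\|y_l-\tau(y_{l-1})\|_\infty,\qquad l\ge2.\end{aligned}$$
They do not depend on $\xi$, so $u_i=U_i$ for all samples and radii. Each is concave in the agent's own strategy. Take $v_0=g(y)$. For the other agents, fix supergradients of norm at most $2$ that do not depend on $f$.

*Regularity.* Let $e=\|y-y'\|_\infty$, and note that $|\rho(y)-\rho(y')|\le24me$. We bound $\|g(y)-g(y')\|_1$ in three cases.

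- If $\rho(y)\rho(y')=0$, it is at most $|\rho(y)-\rho(y')|/m\le24e$.
- If $e>1/(18m)$, it is at most $2/m\le36e$.
- Otherwise, both points are consistent in every coordinate. Lemma 17(b) gives $\|NP_0(y)-NP_0(y')\|_\infty\le3me$, so the difference is at most $(24+6k)e$.

Hence all utilities are Lipschitz with $L=37+6k$, independently of $m$. For $l\ge1$, agent $l$ is influenced only by agent $l-1$. Proposition 7 therefore gives the layering $\mathcal A_l=\{l\}$.

*Equilibria reveal zeros.* Let $(x,y)$ be an $\eta$-DRoNE. Each agent $l\ge1$ can attain utility $0$. Therefore
$$\|y_0-x\|_\infty\le\eta,\qquad\|y_1-\tau(x)\|_\infty\le m\eta,\qquad\|y_l-\tau(y_{l-1})\|_\infty\le m\eta\quad(l\ge2).$$
It follows that $\|y_1-\tau(y_0)\|_\infty\le4m\eta\le1/12$, and so $\rho(y)\ge1/2$.

Put $z=NP_0(y)$, and suppose that $f$ vanishes at no vertex of some simplex containing $z$. Then $|\hat f_j(z)|\ge1/k$ for some $j$.

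If $\hat f_j(z)>0$, then $z_j<N$. Lemma 17(a) gives $y_{0,j}<2/3$, so $x_j\le3/4$. By raising $x_j$ to $1$, agent $0$ gains at least $1/(8km)>\eta$, a contradiction. If $\hat f_j(z)<0$, the same argument gives $x_j\ge1/4$, and lowering $x_j$ to $0$ yields the same gain. Thus every simplex containing $z$ has a vertex at which $f$ vanishes.

*Counting.* A query to the game can be answered with $k+1$ evaluations of $f$. An algorithm with $T$ queries therefore finds a zero of $f$ with $(k+1)(T+1)$ evaluations. For small $\eta$, Theorem 3 gives $(k+1)(T+1)\ge a_km^{(r+1)(k-1)}$, which proves the claim. ∎

A round contains at most $r+1$ queries, so the same exponent bounds the number of rounds on every network. By Proposition 7, either agent of a Lipschitz two-agent game can serve as the head, with depth one. Adding unused coordinates to the games of Theorem 18 gives the following.

**Corollary 19 (Two agents).** Let $n_1\ge2$ and $n_2\ge2n_1$. For two-agent robust games on unit cubes with uniformly Lipschitz utilities and bounded supergradients, the worst-case query complexity of finding an $\eta$-DRoNE is $\eta^{-2(n_1-1)}$, up to constant and logarithmic factors.

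**Remark 20 (On games without structure).** For the trivial layering, Theorem 13 gives the exponent $d-1$. We do not show that this is sharp, but for $d\ge3$ the exponent is at least $d-2$.

To see this, let $k=d-1$, $N=\lfloor1/(9k^2\eta)\rfloor$ and $g(x)=\hat f(N\chi(x))/N$. One agent chooses $w\in[0,k]$ and receives $-|w-\sum_jx_j|$. Agent $j\le k$ chooses $x_j\in[0,1]$ and receives $x_jg_j(x^{[j]})$, where $x^{[j]}$ is $x$ with its $j$th entry replaced by $w-\sum_{l\ne j}x_l$. This utility is linear in $x_j$, with a Lipschitz constant independent of $N$.

At an $\eta$-DRoNE, $|g_j(x^{[j]})-g_j(x)|\le6k\eta$. Suppose that a simplex containing $N\chi(x)$ had no zero of $f$ among its vertices. Then, as above, some agent could move by $1/3$ and gain at least $(1/(kN)-6k\eta)/3>\eta$, which is impossible. A query needs at most $k(k+1)$ evaluations of $f$, so Theorem 3 gives the bound $\Omega(\eta^{-(d-2)})$.

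## 9 Conclusion

The DRoNE set of any concave robust game with bounded supergradients can be approached over a strongly connected digraph, with no amicability assumption and no residual offset. For Lipschitz utilities, the number of rounds is polylogarithmic in $1/\eta$ at width at most one. At width $k\ge2$ and depth $r\ge1$, the optimal exponent is exactly $(r+1)(k-1)$. The logarithmic factors, the best dependence on $d$, and the exact exponent in $[d-2,d-1]$ for games without structure remain open.

## Appendix A. Auxiliary proofs

**Proof of Lemma 1.** Let $Y_1=Y$, and let $y^j$ be the centroid of $Y_j$. If $g(y^j)=0$, stop and put all the weight on $y^j$. Otherwise set
$$Y_{j+1}=\{y\in Y_j:\langle g(y^j),y-y^j\rangle\ge0\}.$$
By Grünbaum's theorem [20], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Since $(1-1/e)^2<1/2$, after $K=2mq$ cuts we have $\operatorname{vol}Y_{K+1}<h^m\operatorname{vol}Y$.

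For $y\in Y$, the subset $(1-h)y+hY$ of $Y$ is therefore not contained in $Y_{K+1}$. So there are $y'\in Y$ and $j\le K$ with
$$(1-h)\langle g(y^j),y-y^j\rangle+h\langle g(y^j),y'-y^j\rangle<0.$$
Thus $\max_{y\in Y}\min_j\langle g(y^j),y-y^j\rangle\le hBD/(1-h)\le2hBD$. By the minimax theorem, the weights minimizing $\max_{y\in Y}\sum_j\lambda_j\langle g(y^j),y-y^j\rangle$ satisfy the claim. Finding them needs no further evaluations. ∎

**Proof of Lemma 2.** Let $\hat\Phi$ be the interpolant. Interpolation reproduces the identity map, so $\|\hat\Phi(x)+x\|\le2D<\|x\|$ on the boundary of the cube. The linear homotopy to $x\mapsto-x$ shows that $\hat\Phi$ has Brouwer degree $(-1)^k$ on the cube.

Evaluate $\Phi$ on the boundary of the cube. We maintain a grid box of non-zero degree whose boundary values are known. Halve a longest side of the box, and evaluate $\Phi$ on the cut. If $\hat\Phi$ vanishes on the cut, stop. Otherwise the degrees of the two halves are determined by known boundary values, and they add up to the degree of the box. Keep a half of non-zero degree.

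If we never stop, we reach a single cell, which contains a zero of $\hat\Phi$. In both cases, the barycentric coordinates of a zero give the weights.

For $k=1$ we use at most $2+\log_2N$ evaluations. For $k\ge2$, there are $k$ cuts at each value $2^p$ of the longest side, so the total is at most
$$2k(N+1)^{k-1}+k\sum_{p=1}^{\log_2N}(2^p+1)^{k-1}\le4k(2N)^{k-1}.$$
∎
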